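# Five time-varying momentum steps reverse the tradeoff between acceleration and average iterate-noise amplification for strongly convex quadratic problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider first-order algorithms that combine $k$ previous iterates with prescribed time-varying parameters and whose iterates are perturbed by additive white noise. For quadratic problems with condition number $\kappa$ and fixed $k\ge5$, we determine the exponent of the smallest worst-case time-averaged variance at every settling time $T_s\ge Ck\sqrt\kappa$. This variance is $T_s^{1/\lceil k/2\rceil+o(1)}$, and for odd $k\ge7$ the bounds match up to a factor $O(k)$. Thus the optimal noise exponent is attained by accelerated algorithms, and it requires $T_s=\kappa^{1/2+o(1)}$. For $k=3$ the same law holds when $T_s\ge C\kappa^{2/3}$. Three steps achieve variance $O(\kappa^{1/3})$, whereas two steps cannot go below $\kappa^{1/2-o(1)}$. For general smooth strongly convex functions and independent noise, we obtain accelerated convergence with a noise floor of order $\kappa^{O(1/k)}$ per coordinate at every iteration.**

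***Index Terms*— Convex optimization, feedback coding, momentum methods, noise amplification, periodic systems, performance tradeoffs.**

## I. Introduction

The heavy-ball method [1] and Nesterov's method [2] reduce the settling time of gradient descent on quadratic problems from order $\kappa$ to order $\sqrt\kappa$. When white noise perturbs the iterates, they also raise the worst-case variance per coordinate from order $\kappa$ to order $\kappa^{3/2}$ [3]. Mohammadi, Razaviyayn, and Jovanović [4] showed that tuning cannot avoid this. For every two-step method with constant parameters, the product of variance and settling time is at least $\kappa^2/64$. Related tradeoffs for gradient noise are studied in [5]–[7].

Samuelson, Mohammadi, and Jovanović [8] asked whether a third step helps. They found no improvement in worst-case variance among the constant parameters that optimize the convergence rate. This leaves open whether acceleration itself causes the extra variance, and how much each stored iterate can reduce it.

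We address both questions for quadratic problems, keeping the noise model and the time-averaged variance of [8] but allowing the parameters to vary with time. We prove that every $k$-step method has variance at least of order $T_s^{1/\lceil k/2\rceil}$, up to logarithms. For fixed $k\ge5$, periodic parameters attain this exponent for all settling times down to $O(k\sqrt\kappa)$. The best variance therefore *grows* with the settling time. For $k\le4$ we match the lower bound in a smaller range, which suffices to separate three steps from two by a power of $\kappa$.

The lower bound extends the estimate of order $T_s$ for constant two-step methods in [4, Theorem 4]. The construction combines two classical ideas. The first is the linear feedback code of Elias and of Schalkwijk and Kailath [9], [10], a relative of error feedback in digital filters [11]. The second is acceleration by long stepsizes [12] taken in a stable order [13]–[15]. The fractal Chebyshev schedule is known to amplify bounded perturbations by $o(\kappa^{1.73})$ [15]. We need sharp fractional moments of the amplification, and we design a different schedule to obtain them.

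Section II describes the model, Section III states the results, and Section IV proves them. Section V lists limitations and open cases.

## II. Motivation and background

Let $f:\mathbb R^n\to\mathbb R$ be $m$-strongly convex and $L$-smooth, with minimizer $x^\star$ and $\kappa:=L/m>1$. A *$k$-step algorithm* generates

$$
x^t=\sum_{j=1}^k\beta_{t,j}x^{t-j}-\alpha_t\nabla f\Big(\sum_{j=1}^k\gamma_{t,j}x^{t-j}\Big)+w^t,\qquad t\ge1. \tag{1}
$$

The parameters are deterministic real numbers. They may depend on $t$, $m$, and $L$, but not on $f$ or on the iterates, and they satisfy

$$
\sum_{j}\beta_{t,j}=\sum_{j}\gamma_{t,j}=1. \tag{2}
$$

The noise obeys

$$
\mathbb E[w^t]=0,\qquad \mathbb E[w^t(w^s)^T]=I\,\delta(t-s). \tag{3}
$$

It represents an error made each time an iterate is stored or transmitted, and its size does not depend on the parameters. The algorithm has no memory other than the $k$ noisy iterates. Constant parameters with $k=3$ give the class studied in [8].

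### A. Modal decomposition

Let $\mathcal Q_m^L$ be the class of quadratics whose Hessian $Q$ satisfies $mI\preceq Q\preceq LI$. The component of $x^t-x^\star$ along a unit eigenvector of $Q$ with eigenvalue $\lambda$ obeys

$$
\hat x^t=\sum_{j=1}^k(\beta_{t,j}-\alpha_t\lambda\gamma_{t,j})\,\hat x^{t-j}+\hat w^t. \tag{4}
$$

Let $\Phi_t(\lambda)$ be the matrix that maps $(\hat x^{1-k},\dots,\hat x^0)$ to $(\hat x^{t-k+1},\dots,\hat x^t)$ in the absence of noise.

### B. Convergence rate and noise amplification

The convergence rate and, when $\rho<1$, the settling time are

$$
\rho:=\sup_{\lambda\in[m,L]}\limsup_{t\to\infty}\|\Phi_t(\lambda)\|^{1/t},\qquad T_s:=\frac1{1-\rho}.
$$

With zero initial conditions in (4), define

$$
\hat J(\lambda):=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E(\hat x^t)^2,\qquad \hat J_{\max}:=\sup_{\lambda\in[m,L]}\hat J(\lambda).
$$

The worst time average of $\mathbb E\|x^t-x^\star\|^2$ over $\mathcal Q_m^L$ is $n\hat J_{\max}$. For constant parameters, these definitions agree with those of [8].

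An elementary bound shows why time variation is needed. For constant stabilizing parameters, the monic characteristic polynomial of (4) takes the value $\alpha\lambda$ at $1$, so $\alpha L\le2^k$. The Levinson recursion [16] gives reflection coefficients $r_j\in(-1,1)$ with $\alpha m=\prod_j(1+r_j)$ and $\hat J(m)=\prod_j(1-r_j^2)^{-1}$. Hence

$$
\hat J_{\max}\ge\frac{1}{2^k\alpha m}\ge\frac{\kappa}{4^k}\qquad\text{for constant parameters.} \tag{5}
$$

## III. Main results

Throughout,

$$
p:=\lceil k/2\rceil.
$$

The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. A constant such as $C_\epsilon$ may also depend on its subscript.

We begin with a limitation that applies to every parameter sequence, periodic or not.

**Theorem 1:** Every $k$-step algorithm with $\hat J_{\max}<\infty$ satisfies $\rho<1$, $T_s\ge(\sqrt\kappa+1)/2$, and

$$
\hat J_{\max}\ \ge\ \frac{c\,T_s^{1/p}}{(1+p^{-1}\log T_s)^2}.
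$$

If $k$ is odd, then also $\hat J_{\max}\ge(c/k)\,T_s^{1/p}$.

The bound on $T_s$ is the classical Chebyshev bound. The next theorem shows that the exponent in the variance bound can be attained.

**Theorem 2:** There is an absolute constant $C_\star$ with the following property. For every $k\ge1$, $\kappa>1$, and $T\ge C_\star k\sqrt\kappa$, there is a periodic $k$-step algorithm, with period at most $T$, that has $T_s=T$ on $\mathcal Q_m^L$ and

$$
\hat J_{\max}\le
\begin{cases}
C\,T^{1/p}, & k\ge7,\\
C_\epsilon\big(T^{1/3}+(\kappa/T)^{1/3+\epsilon}\big)\ \text{ for every }\epsilon>0, & k=5,6,\\
C\big(T^{1/2}+\kappa/T\big), & k=3,4,\\
C\big(T+(\kappa/T)^3\big), & k=1,2.
\end{cases}
$$

Since $\kappa/T\le T$, the exponents in Theorems 1 and 2 agree throughout this range when $k\ge5$. They agree for $T\ge\kappa^{2/3}$ when $k=3,4$, and for $T\ge\kappa^{3/4}$ when $k=1,2$.

Let $J_k^\star(\kappa)$ be the infimum of $\hat J_{\max}$ over all $k$-step algorithms, with no constraint on the rate. Both corollaries below follow directly from the two theorems.

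**Corollary 1:** Fix $k\ge5$ and let $\kappa\to\infty$. Then

$$
J_k^\star(\kappa)=\kappa^{1/(2p)+o(1)},
$$

and $J_k^\star(\kappa)=\Theta_k(\kappa^{1/(k+1)})$ for odd $k\ge7$. These orders are attained with $T_s=O(k\sqrt\kappa)$. Conversely, $\hat J_{\max}\le\kappa^{1/(2p)+o(1)}$ forces $T_s=\kappa^{1/2+o(1)}$.

For example, seven steps give settling time $O(\sqrt\kappa)$ with variance $O(\kappa^{1/8})$. No seven-step algorithm, however slow, has variance of smaller order.

**Corollary 2:** The following statements hold on $\mathcal Q_m^L$ as $\kappa\to\infty$.

1. Three steps achieve $T_s=O(\sqrt\kappa)$ and $\hat J_{\max}=O(\sqrt\kappa)$ simultaneously.
2. $J_3^\star(\kappa)=O(\kappa^{1/3})$, whereas $J_2^\star(\kappa)=\Omega(\sqrt\kappa/\log^2\kappa)$.
3. To achieve $\hat J_{\max}=O(1)$, order $\log\kappa$ steps are necessary. They are also sufficient, with $T_s=O(\sqrt\kappa\log\kappa)$.

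In the first statement $\hat J_{\max}T_s=O(\kappa)$, compared with the lower bound $\kappa^2/64$ for constant two-step methods. By (5), none of these variance bounds is possible with constant parameters and fixed $k$.

A three-step algorithm of period two illustrates the mechanism. For a gain $M\ge1$, put $y^s=x^{2s-1}+(x^{2s}-x^{2s-1})/M$ and $v^s=y^s-\nabla f(y^s)/L$, and update

$$
x^{2s+1}=v^s+w^{2s+1},\qquad x^{2s+2}=x^{2s+1}+M(v^s-x^{2s+1})+w^{2s+2}.
$$

The second iterate records a magnified copy of the error in the first. As a result, $y^{s+1}=v^s+w^{2s+2}/M$ and $\hat J_{\max}\le1+M^2+\kappa/M^2$. This is $O(\sqrt\kappa)$ for $M=\kappa^{1/4}$.

The accelerated algorithms in Theorem 2 take occasional long steps, during which the variance can be much larger than its average. Our last result shows that a noise floor of order $\kappa^{O(1/k)}$ requires neither time averaging nor a quadratic objective.

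**Theorem 3:** Let $k\ge2$ and $r:=\lfloor(k+1)/3\rfloor$. There is a $k$-step algorithm of period $2r$ with the following property. If $f$ is $m$-strongly convex and $L$-smooth, the $w^t$ are independent and satisfy (3), and $x^{1-k}=\dots=x^0$ are deterministic, then for all $t\ge1$,

$$
\mathbb E\|x^t-x^\star\|^2\le2\kappa\,e^{-t/(2r\sqrt\kappa)}\|x^0-x^\star\|^2+8n\,\kappa^{3/(2r)}.
$$

## IV. Proofs

### A. Storing a vector in a block of noisy iterates

We first express the feedback code of [9], [10] in the form (1). Consider a block of $p$ consecutive iterates $x_1,\dots,x_p$ with noises $w_1,\dots,w_p$. A *target* is a vector $v=v'-\alpha\nabla f(v'')$, where $v'$ and $v''$ are affine combinations of the $k'$ iterates preceding the block. For $M\ge1$, set $x_1=\bar x_1=v+w_1$ and, for $2\le i\le p$,

$$
\begin{aligned}
x_i&=\bar x_{i-1}+M^{i-1}(v-\bar x_{i-1})+w_i,\\
\bar x_i&=\bar x_{i-1}+M^{1-i}(x_i-\bar x_{i-1}).
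\end{aligned} \tag{6}
$$

The vectors $\bar x_i$ are not stored. Each abbreviates a fixed convex combination of $x_1,\dots,x_i$. We call $\bar x_p$ the *value* of the block.

**Lemma 1:** These updates have the form (1)–(2) with $k'+p-1$ steps, and

$$
\bar x_p=v+M^{1-p}w_p.
$$

If $v$ is uncorrelated with $w_1,\dots,w_p$, then for every $i$,

$$
\mathbb E\|x_i-x^\star\|^2\le\mathbb E\|\bar x_p-x^\star\|^2+n(1+M^2).
$$

*Proof:* Apart from its noise, $x_i$ is an affine combination of the preceding $k'+i-1$ iterates minus $M^{i-1}\alpha\nabla f(v'')$. Substitution in (6) gives $\bar x_i=v+M^{1-i}w_i$. Hence, for $i\ge2$,

$$
x_i=v+w_i-(M-M^{2-i})w_{i-1}.
$$

Finally, $0\le M-M^{2-i}\le M$ and $\mathbb E\|v-x^\star\|^2\le\mathbb E\|\bar x_p-x^\star\|^2$. ■

### B. Proof of Theorem 1

We use the inverse covariance of the state as a Lyapunov function, as is standard in filtering theory. To obtain the exponent $\lceil k/2\rceil$, we control the newer half of the state by forward prediction and the older half by backward prediction.

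Fix $\lambda$, and let $X_t$, $t\ge1$, solve (4) with zero initial conditions. We use the inner product $\mathbb E[YZ]$ and write $V_t:=\|X_t\|^2$. The vector $(X_1,\dots,X_H)$ is a unit lower triangular transform of $(\hat w^1,\dots,\hat w^H)$. Its Gram determinant is therefore one, and each $X_t$ has distance one from the span of its predecessors. In particular, $V_t\ge1$.

For a horizon $H$, let $d_t$ be the squared distance from $X_t$ to $\operatorname{span}\{X_s:t<s\le H\}$. Gram–Schmidt in reverse order gives

$$
0<d_t\le V_t,\qquad \prod_{t=1}^Hd_t=1. \tag{7}
$$

Let $\xi_t$ be any noise-free solution of (4). We will bound its decay rate. If it vanishes at $k$ consecutive times, it vanishes from then on, so we may exclude this case. Define a linear functional by $\Lambda(X_t)=\xi_t$ for $t\ge1$. By (4), $\Lambda(\hat w^t)=0$ for $t>k$.

For $t\ge k$, let $\mathcal W_t:=\operatorname{span}\{X_{t-k+1},\dots,X_t\}$. Let $Y_t$ be the element of $\mathcal W_t$ of least norm with $\Lambda(Y_t)=1$, and put $u_t:=\|Y_t\|^2$. We have the orthogonal decomposition

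$$
\operatorname{span}\{X_s:s>t-k\}=\mathcal W_t\oplus\operatorname{span}\{\hat w^s:s>t\},
$$

and $\Lambda$ vanishes on the second summand. Thus $\mathbb E[Y_tZ]=u_t\Lambda(Z)$ for every $Z$ in this space. Taking $Z=Y_{t'}$, and then $Z=X_s$ with the Cauchy–Schwarz inequality, yields

$$
\|Y_{t'}-Y_t\|^2=u_{t'}-u_t\quad(t'\ge t),\qquad u_t\xi_s^2\le V_s\quad(s>t-k). \tag{8}
$$

So $u_t$ is nondecreasing, and its growth forces $\xi_t$ to decay.

**Proposition 1:** For $2k\le t\le H-k$, define the integer intervals $I_t^+=(t-p,t]$ and $I_t^-=(t-k,t-p]$, and let

$$
K_t:=\max\Big\{\prod_{s\in I_t^+}V_s,\ \prod_{s\in I_t^-}\frac{V_s}{d_s}\Big\}.
$$

Then $u_{t+k}/u_{t-k}\ge1+1/(k^2K_t)$.

*Proof:* Let $I$ be a finite index set and $\mathcal S$ a subspace. Suppose that the components of $(X_s)_{s\in I}$ orthogonal to $\mathcal S$ have Gram determinant $\Delta_I>0$. If $Z\in\sum_{s\in I}b_sX_s+\mathcal S$, then $\|Z\|^2\ge b_s^2\Delta_I/\Delta_{I\setminus\{s\}}$ for each $s\in I$. Hadamard's inequality gives

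$$
b_s^2V_s\le\|Z\|^2\,\Delta_I^{-1}\prod_{i\in I}V_i. \tag{9}
$$

Write $Y_t=\sum_{t-k<s\le t}b_sX_s$ and apply (9) twice.

- Take $Z=Y_t-Y_{t-k}$, $I=I_t^+$, and $\mathcal S=\operatorname{span}\{X_s:s\le t-p\}$. Here $\Delta_I=1$.
- Take $Z=Y_t-Y_{t+k}$, $I=I_t^-$, and $\mathcal S=\operatorname{span}\{X_s:t-p<s\le H\}$. Here $\Delta_I=\prod_{s\in I}d_s$.

Together with (8), this shows that for every $s\in(t-k,t]$,

$$
b_s^2\xi_s^2\le\frac{b_s^2V_s}{u_t}\le K_t\,\frac{u_{t+k}-u_{t-k}}{u_{t-k}}.
$$

Since $\sum_sb_s\xi_s=\Lambda(Y_t)=1$, some $s$ has $|b_s\xi_s|\ge1/k$. ■

We next show that $K_t$ is small for a positive fraction of times. Fix $\bar J>\hat J_{\max}$, and take $H$ large enough that $\sum_{t\le H}V_t\le H\bar J$. Put

$$
\eta:=1-\frac{(k-p)\log\bar J}{p(1+\log\bar J)}\in(0,1],\qquad K:=(e\bar J/\eta)^p.
$$

By (7) and Jensen's inequality, the nonnegative numbers $\log(V_s/d_s)$ sum to at most $H\log\bar J$. Each occurs in at most $k-p$ of the intervals $I_t^-$. By Markov's inequality, the second product in $K_t$ exceeds $(e\bar J)^p$ for at most $(1-\eta)H$ values of $t$.

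Similarly, the mean of $V_s$ over $I_t^+$ exceeds $2\bar J/\eta$ for at most $\eta H/2$ values of $t$. At all other times, the first product is at most $(2\bar J/\eta)^p$. Hence $K_t\le K$ for at least $\eta H/2-3k$ values of $t\in[2k,H-k]$.

We sum the logarithms in Proposition 1 and use $\log(1+z)\ge z/2$ on $[0,1]$:

$$
2k\log\frac{u_H}{u_k}\ \ge\ \sum_{t=2k}^{H-k}\log\frac{u_{t+k}}{u_{t-k}}\ \ge\ \frac{\eta H/2-3k}{2k^2K}.
$$

The number $u_k>0$ does not depend on $H$, and (8) gives $\xi_H^2\le H\bar J/u_H$. Therefore

$$
\limsup_{H\to\infty}|\xi_H|^{1/H}\le\exp\Big(-\frac{\eta}{16k^3K}\Big).
$$

This holds for every solution $\xi$ and every $\lambda$, so $\rho<1$ and

$$
T_s\le32k^3\eta^{-1}(e\bar J/\eta)^p.
$$

Let $\bar J\downarrow\hat J_{\max}$ and take $p$th roots. Since $\eta\ge1/(1+\log\bar J)$, we obtain

$$
T_s^{1/p}\le C\hat J_{\max}(1+\log\hat J_{\max})^2.
$$

This gives the first variance bound when $\hat J_{\max}\le T_s^{1/p}$, and that bound is trivial otherwise. For odd $k$ we have $k-p=p-1$ and $\eta\ge1/p$, which gives $T_s^{1/p}\le Ck\hat J_{\max}$.

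It remains to verify the Chebyshev bound for our definition of $\rho$. By (2), the noise-free solution with all initial values equal to one is a polynomial $\pi_t(\lambda)$ of degree at most $t$ with $\pi_t(0)=1$. For $\rho'>\rho$, the closed sets

$$
E_i=\{\lambda\in[m,L]:|\pi_t(\lambda)|\le i(\rho')^t\text{ for all }t\}
$$

increase to $[m,L]$. Let $\mathcal T_t$ be the Chebyshev polynomial of degree $t$. The inequalities of Chebyshev and Remez [17] state that

$$
\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t\le\max_{[m,L]}|\pi_t|\le\mathcal T_t\Big(\frac{2(L-m)}{|E_i|}-1\Big)\max_{E_i}|\pi_t|
$$

whenever $E_i$ has Lebesgue measure $|E_i|>0$. Take $t$th roots and let $t\to\infty$, then $i\to\infty$, then $\rho'\downarrow\rho$. This gives $T_s\ge(\sqrt\kappa+1)/2$. ■

### C. Proof of Theorem 2

Updating one vector through Lemma 1 uses $2p-1$ steps, which leaves no room for a second block holding a momentum vector. We therefore accelerate through the stepsizes. We then choose a large gain in those blocks whose errors will be strongly amplified.

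*1) The stepsizes.* Let $2\le N\le P$ be powers of two. On $[1/N,1]$, define

$$
h(\phi):=\frac16\Big(2-\frac1{1+\log(N\phi)}+\frac1{1-\log\phi}\Big).
$$

This function is increasing and takes values in $[1/6,1/2]$. Let $\mu$ be the probability measure with density $h$ on $[1/N,1)$ and with its remaining mass, which is at least $1/2$, at the point $1$. Its distribution function satisfies $F(\phi)\le(\phi-1/N)/2$ for $1/N\le\phi<1$.

We sample $\mu$ in the van der Corput order. If $s\bmod P=\sum_ib_i2^i$ in binary, let

$$
\nu_s:=\sum_ib_i2^{-i-1},\qquad \phi_s:=\min\{\phi\in[1/N,1]:F(\phi)\ge\nu_s\},\qquad a_s:=\phi_s^{-2}.
$$

The sequence $a_s$ has period $P$, with $1\le a_s\le N^2$ and $a_0=N^2$. Write $\langle\cdot\rangle$ for the average over one period. The $\nu_s$ run through $0,1/P,\dots,1-1/P$, and $\phi_s\ge\min\{1,1/N+2\nu_s\}$. Hence, for $\theta>1/2$,

$$
\langle a^\theta\rangle\le1+\frac{N^{2\theta}}P+\int_0^\infty\Big(\frac1N+2\nu\Big)^{-2\theta}d\nu\le C_\theta N^{2\theta-1}. \tag{10}
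$$

Define

$$
\Pi_{s,j}(\omega):=\prod_{i=s+1}^{s+j}(1-a_i\omega^2),\qquad A_{s,j}:=\max_{s<i\le s+j}a_i.
$$

**Proposition 2:** Let $0<\epsilon\le1$, $1/N\le\omega\le1/2$, $1\le j\le P$, and $B:=\min\{N\omega,1/\omega\}$. Then, for every $s$,

$$
\Pi_{s,j}(\omega)^2\le C_\epsilon B^\epsilon\,\frac{1+\omega^4A_{s,j}^2}{(1+j\omega)^8}. \tag{11}
$$

The constant does not depend on $N$ or $P$.

*Proof:* Put $g(\phi):=\log|1-\omega^2/\phi^2|$, so that $\log|\Pi_{s,j}|=\sum_{s<i\le s+j}g(\phi_i)$. We first bound the mean of $g$ and then the sampling error.

The function

$$
G(z):=\int_0^z\log|1-y^{-2}|\,dy=(z+1)\log(z+1)+(z-1)\log|z-1|-2z\log z
$$

vanishes at $0$ and at infinity. It increases up to $1/\sqrt2$ and then decreases. Thus $G\ge0$, and $G\ge G(2)=\log(27/16)>1/2$ on $[1,2]$.

Extend $h$ by zero below $1/N$ and by $h(1)$ above $1$. Concavity of the logarithm gives $g(\phi)\ge\phi^{-2}g(1)$ for $\phi\ge1$. Since $g(1)<0$ and $\mu(\{1\})\ge h(1)$,

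$$
\mu(\{1\})g(1)\le h(1)g(1)\le\int_1^\infty gh\,d\phi.
$$

By Fubini's theorem and the monotonicity of $h$,

$$
\int g\,d\mu\le\int_0^\infty gh\,d\phi=-\omega\int G(\phi/\omega)\,dh(\phi)\le-\frac\omega2\big(h(2\omega)-h(\omega)\big).
$$

With $\ell_1=1+\log(N\omega)$ and $\ell_2=1-\log\omega$, we have

$$
6\big(h(2\omega)-h(\omega)\big)=\frac{\log2}{\ell_1(\ell_1+\log2)}+\frac{\log2}{\ell_2(\ell_2-\log2)}.
$$

Setting $\ell:=\min\{\ell_1,\ell_2\}=1+\log B$, we conclude that

$$
\int g\,d\mu\le-c\,\omega/\ell^2. \tag{12}
$$

For the sampling error, let $\delta$ be the power of two in $(1/(2j),1/j]$. Membership of $\nu_i$ in a half-open dyadic interval of length $2^{-b}\ge\delta$ specifies one residue class of $i$ modulo $2^b$. Among $j$ consecutive indices, the number of visits therefore differs from $j2^{-b}$ by at most one. A dyadic interval of length $\delta$ is visited at most once.

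For $0\le z<1$, the interval $[0,z]$ is a disjoint union of at most $\log_2(1+z/\delta)$ such intervals and a part of one of length $\delta$. Also, $\phi_i\le\phi$ if and only if $\nu_i\le F(\phi)$. Hence the discrepancy

$$
D(\phi):=\#\{s<i\le s+j:\phi_i\le\phi\}-jF(\phi)
$$

satisfies

$$
|D(\phi)|\le1+\log_2(1+j\phi),\qquad 1/N\le\phi<1. \tag{13}
$$

Moreover, at most one of these indices has $\phi_i<1/j$, because that inequality implies $\nu_i<\delta$.

Let $U:=2+j\omega$, and let $\tilde g$ be $g$ clipped to $[-\log U,2\log U]$. The upper clipping acts only where $\phi<\omega/U<1/j$, so it affects at most one sample. Therefore

$$
\log|\Pi_{s,j}|\le\log(1+\omega^2A_{s,j})+\sum_i\tilde g(\phi_i). \tag{14}
$$

Where the lower clipping acts, $z=\phi/\omega$ satisfies $z^2<2$, and thus $|1-z^{-2}|\ge|z-1|$. The atom at $1\ge2\omega$ is unaffected. Using $h\le1/2$, we get

$$
j\int(\tilde g-g)\,d\mu\le\frac{j\omega}2\int_{\mathbb R}\big(-\log(U|z-1|)\big)_+dz=\frac{j\omega}U\le1. \tag{15}
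$$

The function $\tilde g$ is Lipschitz. Its total variation on $(0,2\omega]$ is at most $6\log U$, and $|\tilde g'(\phi)|\le3\omega^2/\phi^3$ for $\phi\ge2\omega$. Integrating by parts and applying (13) on these two ranges gives

$$
\Big|\sum_i\tilde g(\phi_i)-j\int\tilde g\,d\mu\Big|=\Big|\int_{1/N}^1D\,\tilde g'\,d\phi\Big|\le C\log^2U. \tag{16}
$$

Combining (12) and (14)–(16),

$$
\log\frac{\Pi_{s,j}^2\,(1+j\omega)^8}{(1+\omega^2A_{s,j})^2}\le C\log^2U-c\,\frac{j\omega}{\ell^2}.
$$

Now $\log U\le\log(2+j\omega/\ell^2)+2\log\ell$, and $C\log^2(2+z)-cz$ is bounded above for $z\ge0$. The right side is thus at most $C+C\log^2\ell\le C_\epsilon+\epsilon\log B$. This proves (11). ■

*2) The settling time.* Let $\Pi:=\Pi_{0,P}$ be the product over one period. For $1/N\le\omega\le1/2$, inequality (11) with $\epsilon=1$ gives

$$
\Pi(\omega)^2\le C(N\omega)^5(P\omega)^{-8}\le C(N/P)^8.
$$

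Fix $P=C_0N$, where the absolute constant $C_0$ is a power of two large enough that

$$
|\Pi(\omega)|\le1/2,\qquad 1/N\le\omega\le1/2. \tag{17}
$$

For $\omega\le1/N$, every factor lies in $[0,1]$. One factor is $1-N^2\omega^2$, and $P\langle a\rangle\le CN^2$ by (10). Hence

$$
1-CN^2\omega^2\le\Pi(\omega)\le1-N^2\omega^2,\qquad 0<\omega\le1/N. \tag{18}
$$

Let $0<\omega_0\le1/(2\sqrt\kappa)$, and let $M_s\ge1$ be $P$-periodic gains, to be chosen below. Divide the iterates into blocks of length $p$, and denote the value of block $s$ by $y^s$. Block $0$ consists of the last $p$ initial iterates. Generate block $s\ge1$ by (6), with gain $M_s$ and target

$$
y^{s-1}-\frac{a_s\omega_0^2}{m}\nabla f(y^{s-1}).
$$

By Lemma 1, this algorithm uses $2p-1\le k$ steps and has period $pP$. With $\omega=\omega_0\sqrt{\lambda/m}\in[\omega_0,1/2]$, its modes satisfy

$$
\hat y^s=(1-a_s\omega^2)\hat y^{s-1}+M_s^{1-p}\hat w^{sp}. \tag{19}
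$$

Without noise, all iterates in block $s\ge1$ equal $y^s$. Regardless of the gains, we therefore have

$$
\rho^{pP}=\max_{\omega_0\le\omega\le\omega_0\sqrt\kappa}|\Pi(\omega)|. \tag{20}
$$

Take $C_\star=8C_0$. Given $T\ge C_\star k\sqrt\kappa$, let $N$ be the smallest power of two with $N\ge\max\{2,8C_0p\kappa/T\}$. Then

$$
N\le\max\{2,16C_0p\kappa/T\}\le2\sqrt\kappa,\qquad N\le pP\le T,\qquad \omega_0\le1/N. \tag{21}
$$

By (17), (18), and (20), $\rho^{pP}\le1-N^2\omega_0^2/2$. Thus $T_s\le2C_0p/(N\omega_0^2)$, which is at most $T$ when $\omega_0=1/(2\sqrt\kappa)$. By (20), $T_s$ is continuous in $\omega_0$ and tends to infinity as $\omega_0\downarrow0$. We fix $\omega_0$ so that $T_s=T$. For this choice, (18) gives

$$
CN^2\omega_0^2\ge1-(1-1/T)^{pP}\ge1-e^{-N/T}\ge\frac N{2T}.
$$

Consequently,

$$
\frac1{N\omega_0^2}\le CT. \tag{22}
$$

*3) The gains.* The total squared response of (19) to a unit error in block $s$ is at most

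$$
R_s:=\sup_{\omega_0\le\omega\le1/2}\ \sum_{j\ge0}\Pi_{s,j}(\omega)^2,
$$

where $\Pi_{s,0}=1$. The sequence $R_s\ge1$ is finite and $P$-periodic. With zero initial conditions, (19) gives

$$
\sum_{s=1}^S\mathbb E(\hat y^s)^2\le\sum_{s=1}^SM_s^{2-2p}R_s.
$$

Choose $M_s^2=R_s^{1/p}$. Lemma 1, applied to each mode, yields

$$
\hat J_{\max}\le1+\langle M^2\rangle+\langle M^{2-2p}R\rangle=1+2\langle R^{1/p}\rangle. \tag{23}
$$

It remains to estimate this fractional moment. By periodicity,

$$
\sum_{j\ge0}\Pi_{s,j}^2=\frac1{1-\Pi^2}\sum_{j=0}^{P-1}\Pi_{s,j}^2.
$$

For $\omega_0\le\omega\le1/N$, this is at most $P/(N^2\omega^2)\le CT$, by (18) and (22).

For $\omega\ge1/N$, we use (17) and (11). The first term in the numerator of (11) contributes at most $C_\epsilon B^\epsilon/\omega\le C_\epsilon N\le C_\epsilon T$. For the second term, group the indices as $i/2<j\le i$, with $i\in\mathcal D:=\{1,2,4,\dots,P\}$. Put $B_i:=\min\{N/i,i\}$, and note that $B\le B_i\max\{i\omega,1/(i\omega)\}$. Group $i$ contributes at most

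$$
C_\epsilon\,i^{-3}A_{s,i}^2\,B^\epsilon\frac{(i\omega)^4}{(1+i\omega)^8}\le C_\epsilon\,i^{-3}A_{s,i}^2B_i^\epsilon.
$$

We have shown that

$$
R_s\le C_\epsilon\Big(T+\sum_{i\in\mathcal D}i^{-3}B_i^\epsilon A_{s,i}^2\Big).
$$

Let $1/4<\sigma\le1$. By (10), $\langle A_{\cdot,i}^{2\sigma}\rangle\le i\langle a^{2\sigma}\rangle\le C_\sigma iN^{4\sigma-1}$. Subadditivity of $z\mapsto z^\sigma$ then gives

$$
\langle R^\sigma\rangle\le C_{\sigma,\epsilon}\Big(T^\sigma+N^{4\sigma-1}\sum_{i\in\mathcal D}i^{1-3\sigma}B_i^{\epsilon\sigma}\Big). \tag{24}
$$

In each of the following cases, the sum in (24) is bounded by a geometric series.

- For $p\ge4$, take $\sigma=2/7$ and $\epsilon=1/4$, and use $B_i\le N/i$. The sum is at most $CN^{1/7}$, so $\langle R^{2/7}\rangle\le C(T^{2/7}+N^{2/7})\le CT^{2/7}$. Since $1/p<2/7$, Jensen's inequality gives $\langle R^{1/p}\rangle\le CT^{1/p}$.
- For $p=3$, take $\sigma=1/3$ and use $B_i\le i$. Then $\langle R^{1/3}\rangle\le C_\epsilon(T^{1/3}+N^{1/3+\epsilon})$.
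- For $p=2$, take $\sigma=\epsilon=1/2$ and use $B_i\le i$. Then $\langle R^{1/2}\rangle\le C(T^{1/2}+N)$.
- For $p=1$, take $\sigma=\epsilon=1$ and use $B_i\le i$. Then $\langle R\rangle\le C(T+N^3)$.

For $p\le3$, (21) gives $N\le2+C\kappa/T$. Substitution in (23) completes the proof. ■

### D. Proof of Theorem 3

Let $\tau=1/\sqrt\kappa$ and $M^2=\kappa^{3/(2r)}$. We use blocks of length $r$ and gain $M$, whose values are alternately the two variables $z$ and $y$ of Nesterov's method [2]. Initially $z=y=x^0$. With $g=\nabla f(y)$, one cycle of two blocks produces

$$
\begin{aligned}
z^+&=(1-\tau)z+\tau y-\frac\tau m\,g+\zeta,\\
y^+&=\frac{y-g/L+\tau z^+}{1+\tau}+\zeta'.
\end{aligned}
$$

Each target involves only the two preceding blocks. By Lemma 1, the algorithm uses $3r-1\le k$ steps. The errors $\zeta$ and $\zeta'$ are independent of $(y,z)$, and each has mean zero and mean squared norm $nM^{2-2r}$.

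Normalize $x^\star=0$ and $f(x^\star)=0$. Put $v:=(1+\tau)y-\tau z$, so that $v^+=y-g/L+(1+\tau)\zeta'$. We use the standard potential [18]

$$
\mathcal E:=f(v)+\frac m2\|z\|^2.
$$

First suppose that $\zeta=\zeta'=0$, and let $\bar z=(1-\tau)z+\tau y$. Smoothness and the identity $\tau^2/m=1/L$ give

$$
\mathcal E^+\le f(y)-\tau g^T\bar z+\frac m2\|\bar z\|^2.
$$

Since $\tau\bar z=\tau y+(1-\tau)(y-v)$ and the squared norm is convex,

$$
\mathcal E^+\le\tau\Big[f(y)-g^Ty+\frac m2\|y\|^2\Big]+(1-\tau)\Big[f(y)+g^T(v-y)+\frac m2\|z\|^2\Big].
$$

The first bracket is nonpositive by strong convexity, and the second is at most $\mathcal E$ by convexity. Restoring the errors and using smoothness again, we obtain

$$
\mathbb E\,\mathcal E^+\le(1-\tau)\,\mathbb E\,\mathcal E+3LnM^{2-2r}.
$$

Initially $\mathcal E\le L\|x^0\|^2$. Since $y$ is a convex combination of $v$ and $z$, both $\|y\|^2$ and $\|z\|^2$ are at most $2\mathcal E/m$. After $s$ cycles, their expectations are therefore at most

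$$
2\kappa e^{-\tau s}\|x^0\|^2+6n\kappa^{3/2}M^{2-2r}=2\kappa e^{-\tau s}\|x^0\|^2+6nM^2.
$$

The iterate $x^t$ belongs to cycle $s=\lceil t/(2r)\rceil$. Lemma 1 adds at most $n(1+M^2)\le2nM^2$, which proves the theorem. ■

## V. Concluding remarks

For quadratic problems with iterate noise, the polynomial price of acceleration found in [3], [4], [8] disappears once the algorithm has five steps and periodic parameters. The exponent of the best time-averaged variance then depends only on $k$ and the settling time, and it is smallest for accelerated algorithms.

The constructions use large coefficients and assume, as model (1) does, that each update is computed exactly before its noise is added. They give no corresponding improvement for noise inside the gradient, which those coefficients would multiply.

Several cases remain open. We have not determined the optimal exponent for $k\le4$ at short settling times. In particular, our bounds place $J_3^\star(\kappa)$ only between orders $\kappa^{1/4}$ and $\kappa^{1/3}$. Theorem 2 does not cover settling times below $C_\star k\sqrt\kappa$, and we do not claim that the exponent in Theorem 3 is sharp.
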